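# SINGLE-SET CARDINALITY CONSTRAINTS FOR THE BLACK AND WHITE TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Black and White Traveling Salesman Problem* (BWTSP), a tour may visit at most $Q$ white vertices between consecutive black vertices. We study this problem on a complete undirected graph, without length constraints. Ghiani, Laporte and Semet attached several valid inequalities to each set $S$ of white vertices, and stated that four of them define facets of a planar projection. For $Q\ge3$, we determine all inequalities of this kind: a list of 23 describes the full three-dimensional projection associated with $S$. If $S$ and its white complement each have at least $4Q$ vertices, and there are more black vertices than feasibility requires, then every nontrivial facet of this projection yields a facet of the BWTSP polytope itself. Five families missing from the earlier list contain facets, and two of them can each be separated by one minimum cut computation. For metric lengths and $Q\ge2$, we also obtain an approximation ratio and an integrality gap below $13/4$. The best previous general ratio known to us is $4-3/(2Q)$.

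**Key words:** Traveling salesman problem, valid inequalities, projection, facets, integrality gap.

&nbsp;

Let $G=(V,E)$ be a complete undirected graph on $n$ vertices with edge lengths $c_e$, where $V$ consists of a set $B$ of $b\ge2$ *black vertices* and a set $W$ of $w$ *white vertices*. The black vertices cut any Hamiltonian cycle into $b$ *chains*. The *Black and White Traveling Salesman Problem* (BWTSP) asks for a shortest Hamiltonian cycle in which every chain has at most $Q$ white vertices and length at most $L$. We assume throughout that $L=\infty$ and that $w\le Qb$, which is the condition for feasibility. A feasible cycle is called a *tour*, and $P$ is the convex hull of the incidence vectors of tours. Inequalities valid for $P$ remain valid when $L$ is finite.

The problem models aircraft maintenance rotations and fiber ring design, and it contains the unit demand *Vehicle Routing Problem* (VRP). Ghiani, Laporte and Semet (2005), henceforth GLS, solved it by branch-and-cut. We write (G4), (G8), etc. for the formulas of their report. Their cardinality constraints (G4), (G8)–(G11) and (G13)–(G16) each involve one set $S\subseteq W$. Their polyhedral conclusion is that (G8), (G10), (G11) and (G16) define facets of a planar projection of $P$. They do not prove that their list is complete, or that any of its members defines a facet of $P$.

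The closest earlier polyhedral results concern the VRP. Araque, Hall and Magnanti (1990) introduced multistar inequalities and gave facet conditions for unit demands. Letchford, Eglese and Lysgaard (2002) derived such inequalities from planar projections. For the BWTSP, Muter (2015) and Gouveia, Leitner and Ruthmair (2017) developed extended formulations. Bhattacharya, Hu and Kononov (2007) obtained the approximation ratio $4-3/(2Q)$ for metric lengths. When $w=Qb$ they obtained $4-15/(8Q)$, and $5/2$ if also $Q=2$.

Our main results are in Section 1. For $Q\ge3$, Proposition 3 completely describes a three-dimensional projection of $P$, of which the GLS polygon is a linear image. Proposition 4 characterizes the resulting facets of $P$ when $|S|,|W\setminus S|\ge4Q$ and $b>\lceil w/Q\rceil$. Section 2 gives the approximation and integrality gap bounds for metric lengths and $Q\ge2$. Comparisons with the GLS constraints follow in Section 3, conclusions in Section 4, and a separation procedure in the Appendix.

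## 1. Formulation and valid inequalities

For $U\subseteq V$, let $E(U)$ be the set of edges inside $U$ and $\delta(U)$ the set of edges leaving $U$. For $S\subseteq W$, let $\delta_B(S)$ and $\delta_W(S)$ be the sets of edges joining $S$ to $B$ and to $W\setminus S$, respectively. Write $x(E')=\sum_{e\in E'}x_e$. The tours are the binary solutions of

$$x(\delta(v))=2\qquad(v\in V),\tag{1}$$

$$x(\delta(U))\ge2\qquad(\emptyset\ne U\subsetneq V),\tag{2}$$

$$x(\delta(S))\ge2\lceil |S|/Q\rceil\qquad(S\subseteq W).\tag{3}$$

In this section $Q\ge3$, and $S$ is a fixed nonempty proper subset of $W$. Put $T=W\setminus S$, $s=|S|$, $t=|T|$, and

$$p=\tfrac12x(\delta(S)),\qquad q=\tfrac12x(\delta(T)),\qquad k=\tfrac12x(\delta(W)).$$

We call $B$, $S$ and $T$ the *classes*. By (1), the totals of the six types of edges are

$$\begin{aligned}x(E(B))&=b-k,&X&:=x(\delta_B(S))=p-q+k,\\ x(E(S))&=s-p,&Y&:=x(\delta_W(S))=p+q-k,\\ x(E(T))&=t-q,&Z&:=x(\delta_B(T))=q-p+k.\end{aligned}\tag{4}$$

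An inequality is *single-set* if the coefficient of each edge depends only on the classes of its ends. All GLS cardinality constraints for $S$ have this form. By (4), the valid single-set inequalities correspond to the valid inequalities of

$$\Pi=\{(p,q,k):x\in P\}.$$

A triple is *attainable* if it comes from a tour. The *mirror image* of a formula, denoted by a prime, is obtained by exchanging the roles of $S$ and $T$. Finally, let

$$p_0=\lceil s/Q\rceil,\qquad q_0=\lceil t/Q\rceil,\qquad k_0=\lceil w/Q\rceil,\qquad h=\lceil Q/2\rceil.$$

### 1.1 Attainable triples

Consider the constraints

$$k\le b,\qquad p\le s,\qquad q\le t,\qquad |p-q|\le k\le p+q,\tag{5}$$

$$p\ge p_0,\qquad q\ge q_0,\qquad k\ge k_0,\tag{6}$$

$$(Q-1)p+k-q\ge s,\tag{7}$$

$$p\le hk.\tag{8}$$

The six inequalities (5) say that the quantities (4) are nonnegative, and we call them *trivial*. Constraint (7) is the multistar inequality (G8), namely $(Q-2)Y+QX\ge2s$.

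**Proposition 1.** An integer triple is attainable if and only if it satisfies (5)–(8), (7′) and (8′).

**Proof.** A *run* is a maximal sequence of consecutive vertices of $S$, or of $T$. A tour has $p$ runs of $S$, $q$ runs of $T$, and $k$ chains containing white vertices. Constraints (5) and (6) are clear. Suppose the $i$th of these chains has $p_i$ runs of $S$, $q_i$ runs of $T$ and $s_i$ vertices of $S$. Then

$$|p_i-q_i|\le1,\qquad 1\le p_i+q_i\le Q.\tag{$*$}$$

Hence $p_i\le h$, which gives (8). Moreover $s_i+q_i\le(Q-1)p_i+1$, since the left-hand side is 1 if $p_i=0$ and never exceeds $Q$. Summing gives (7).

Conversely, take a triple satisfying the constraints, with $p\ge q$ by symmetry. Split $p$ into $k$ integers $p_i$ differing by at most one, and split $q$ likewise. We order these numbers so that $(*)$ holds. If the sums $p_i+q_i$ differ by at most one, they lie in $[1,Q]$, because $k\le p+q\le w\le Qk$. Let $m=\lfloor q/k\rfloor$. There are two cases.

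- If $\lfloor p/k\rfloor=m$, put the larger $p_i$ first and the larger $q_i$ last. Then $|p_i-q_i|\le1$, and the sums differ by at most one.
- If $\lfloor p/k\rfloor=m+1$, then $p\bmod k\le q\bmod k$. Put the larger values first in both lists, so that $p_i-q_i\in\{0,1\}$. If $k$ divides $p$, the sums differ by at most one. Otherwise (8) gives $m+2\le h$, and the sums lie between $1$ and $2m+3\le Q$.

Form $k$ chains with these numbers of alternating runs, using one vertex per run. The remaining $w-p-q$ white vertices must be added to runs of their own class. There are $Qk-p-q\ge w-p-q$ free places in total. Exactly $\max\{0,k-p\}$ chains have no run of $S$, and each has $Q-1$ free places. The number of places available to $S$ is therefore

$$Qk-p-q-(Q-1)\max\{0,k-p\}.$$

This is at least $s-p$, by $Qk\ge w\ge s+q$ if $p\ge k$, and by (7) otherwise. The same holds for $T$, so Hall's theorem places all remaining vertices. Add $b-k$ chains without white vertices and join the $b$ chains through the black vertices. □

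**Lemma 1.** A triple satisfying (5) and (6) satisfies (7) in each of the following cases: $p\ge k_0$; $p=s$; $k=p+q$; $q=q_0$. In particular, $(p_0,q_0,k_0)$ is attainable.

**Proof.** In the first three cases, the left-hand side of (7) is at least $Qk_0-t$, $(Q-2)s$ and $Qp_0$, respectively. In the fourth it is at least $Qp_0-(p_0+q_0-k_0)$. The term in parentheses is 0 or 1, and it is 0 when $Q$ divides $s$. The last assertion follows from Proposition 1. □

### 1.2 Rounded constraints

We use the simplest form of mixed integer rounding (Nemhauser and Wolsey 1990). For integers $d$ and $D\ge1$, define

$$\kappa=\lceil d/D\rceil,\qquad j=d-D(\kappa-1)\in\{1,\dots,D\},\qquad r_{d,D}(y)=j(\kappa-y).$$

**Proposition 2.** The following constraints and their mirror images are valid for $P$:

$$x(\delta_B(S))\ge r_{s,\,Q-2}(p),\tag{9}$$

$$x(E(T))\ge r_{w-b,\,Q-1}(p),\tag{10}$$

$$x(E(T))+k-k_0\ge r_{w-k_0,\,Q-1}(p),\tag{11}$$

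$$x(E(S))\ge r_{s,\,h}(k),\tag{12}$$

$$x(E(T))+x(\delta_B(T))\ge r_{t,\,h-1}(k).\tag{13}$$

**Proof.** Each constraint reads $u\ge r_{d,D}(y)$, where $u\ge0$ and $y$ is an integer on every tour. In each case $u+Dy\ge d$. This follows from (7) and $k\le b$ for (9)–(11), and from (8) for (12) and (13). If $y\ge\kappa$, there is nothing to prove. Otherwise $u\ge d-Dy=j+D(\kappa-1-y)\ge j(\kappa-y)$. □

### 1.3 Complete description of the projection

Let $R$ be the set of real solutions of (5), (6), (7)–(13) and (7′)–(13′), a system of 23 inequalities. Put $\psi(y)=\min\{y,(Q-1)y-t\}$. For integer $y$, define

$$\alpha(y)=\min\{s,\,y+t,\,hy\},\qquad\beta(y)=\min\{s-k_0,\,\psi(y)\},\qquad\gamma(y)=\min\{s,\,b+\psi(y)\}.$$

Extend $\alpha$, $\beta$ and $\gamma$ by linear interpolation between consecutive integers.

**Lemma 2.** Every point of $R$ satisfies $p\le\alpha(k)$, $p-k\le\beta(q)$ and $p\le\gamma(q)$.

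**Proof.** Each of $\alpha,\beta,\gamma$ interpolates a minimum of three affine functions. On a given unit interval only two of these matter, namely those attaining the minimum at its ends. It therefore suffices to prove the bound for each pair.

A pair has the form $f(y)$, $f(y)+Dy-d$ with $D\ge1$. The interpolation of its minimum is

$$\min\{f(y),\ f(y)+Dy-d,\ f(y)-r_{d,D}(y)\}.$$

The bounds by the first two terms follow from (5), (6), (7′) and (8). When $D=1$, the third term equals the second. The remaining bounds are (12) and (13) for $\alpha$, and (9′) and (11′) for $\beta$. For $\gamma$ they follow from (9′), (10′) and $k\le b$. □

**Proposition 3.** If $Q\ge3$, then $\Pi=R$ for every nonempty proper subset $S$ of $W$.

**Proof.** Propositions 1 and 2 give $\Pi\subseteq R$. Fix $(p,q,k)\in R$ and a linear function $\lambda p+\mu q+\nu k$. It suffices to find a point of $\Pi$ at which this function is at least as large.

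First suppose $\lambda,\mu\ge0$. For each integer $y\in[k_0,\min\{b,w\}]$, the triple $(\alpha(y),\alpha'(y),y)$ is attainable. Indeed, $\alpha(y)$ equals $s$ or is at least $y$, the mirror statement holds for $\alpha'(y)$, and $|\alpha(y)-\alpha'(y)|\le y$. This gives (5) and (6), and Lemma 1 gives (7) and (7′). Constraints (8) and (8′) hold by definition. Interpolating, we obtain $(\alpha(k),\alpha'(k),k)\in\Pi$. This point is suitable by Lemma 2 and its mirror image.

Otherwise we may assume $\mu<0$, by symmetry. Put

$$q^*=\max\{\min\{q,k_0\},\,|p-k|\}.$$

Then $q_0\le q^*\le q$, so replacing $q$ by $q^*$ does not decrease the function. We distinguish three cases.

*Case 1: $q^*=k-p>k_0$.* The point $(p,q^*)$ lies in the polygon defined by $p_0\le p\le s$, $q_0\le q\le t$ and $p+q\le b$, whose vertices are integral. By Lemma 1, each vertex gives an attainable triple with $k=p+q$. Hence $(p,q^*,k)\in\Pi$.

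*Case 2: $q^*=p-k>k_0$.* Then $t>k_0$ and $k\in[k_0,\min\{b,s-k_0\}]$. For each integer $y$ in this interval we have $\alpha(y)\ge y+k_0$. The triples $(y+k_0,k_0,y)$ and $(\alpha(y),\alpha(y)-y,y)$ are attainable by Lemma 1. Since $k+k_0\le p\le\alpha(k)$, the point $(p,q^*,k)$ is a convex combination of these triples for $y=\lfloor k\rfloor,\lceil k\rceil$.

*Case 3: $q^*\le k_0$.* Then $q^*=\min\{q,k_0\}$ belongs to $J=[q_0,\min\{t,k_0\}]$. We have $p-k\le\beta(q^*)$ and $p\le\gamma(q^*)$. This is Lemma 2 if $q^*=q$. If $q^*=k_0$, it follows from $p\le s$, $k\le b$ and

$$p-k\le\min\{k_0,s-k_0\}\le\psi(k_0).$$

For an integer $y\in J$, let $H(y)$ be the polygon in the $(p,k)$ plane defined by

$$p_0\le p\le s,\qquad k_0\le k\le b,\qquad-y\le p-k\le\psi(y).$$

It has integral vertices, and it contains $(p_0,k_0)$ by Lemma 1 and the monotonicity of $\psi$. In a feasible system of bounds on $p$, $k$ and $p-k$, the best bound on one of these quantities is either the stated one or the one obtained by combining bounds on the other two. Thus $H(y)$ is also defined by

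$$p_0\le p\le\gamma(y),\qquad k_0\le k\le\min\{b,s+y\},\qquad-\min\{y,b-p_0\}\le p-k\le\beta(y),\tag{14}$$

and all six bounds are attained.

A Minkowski combination $(1-\theta)H(y)+\theta H(y+1)$ has its sides in the same three directions, so it is defined by the corresponding averages of the six bounds. These bounds are affine between consecutive integers. The combination is therefore defined by (14) at $y+\theta$. Our point $(p,k)$ satisfies (14) at $q^*$. Hence $(p,q^*,k)$ is a convex combination of integer triples $(\bar p,y,\bar k)$ with $y\in J$ and $(\bar p,\bar k)\in H(y)$.

In each of these triples, lower $y$ to the least integer in $J$ for which $(\bar p,\bar k)\in H(y)$. This does not decrease the function. It remains to show that the resulting triple is attainable. Since $y\le k_0\le\bar k$ and $\bar p\le\bar k+y\le h\bar k$, only (7) needs proof.

Lemma 1 applies if $y=q_0$, $y=\bar k-\bar p$ or $y=\bar p-\bar k$. Otherwise $\bar p+y-\bar k\ge1$, and the minimality of $y$ gives $(Q-1)y+\bar k-\bar p\le t+Q-2$. Consequently

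$$\begin{aligned}(Q-1)\bar p+\bar k-y&=Q\bar k+(Q-2)(\bar p+y-\bar k)-[(Q-1)y+\bar k-\bar p]\\&\ge w+(Q-2)-(t+Q-2)=s.\qquad\square\end{aligned}$$

The planar projection of GLS is the image of $\Pi$ under $(p,q,k)\mapsto(X,Y)$. Its complete description is thus obtained by eliminating one variable from our system.

### 1.4 Facets of the BWTSP polytope

A facet of $\Pi$ is *nontrivial* if it is not defined by one of the inequalities (5).

**Proposition 4.** Suppose $Q\ge3$, $s,t\ge4Q$ and $b>k_0$. Then $\dim\Pi=3$ and $\dim P=n(n-3)/2$. A valid single-set inequality defines a facet of $P$ if and only if it defines a nontrivial facet of $\Pi$.

**Proof.** The hypotheses imply that every class has at least nine vertices, that $2p_0<s$, and that $k_0\ge\max\{p_0,q_0\}+3$. By Proposition 1 and Lemma 1, the triple $(p_0+1,q_0+1,k_0)$ is attainable, and it remains so when any one coordinate is increased by one. Hence $\dim\Pi=3$, and $k\ge k_0$ defines a nontrivial facet.

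Let $\Phi$ be any nontrivial facet of $\Pi$, and let $\mathcal F$ be the set of tours whose triples lie in $\Phi$. This set is closed under permutations within the classes. Each of the six types of edges occurs in some member of $\mathcal F$.

Suppose $\sum_ea_ex_e$ is constant on $\mathcal F$. Fix distinct vertices $u,v$ in a class $K$, and put $g(z)=a_{uz}-a_{vz}$ for $z\ne u,v$. Parts i)–iii) show that $g$ is constant.

i) *The function $g$ is constant on each class.* If $u$ and $v$ are not adjacent in a tour of $\mathcal F$, exchanging them shows that $g$ has the same sum over the neighbours of $u$ as over those of $v$.

Let $z,z'$ be distinct vertices in a class $K'$, both different from $u,v$. Take a tour of $\mathcal F$ with an edge between $K$ and $K'$. Relabel it within the classes so that this edge is $(u,z)$, the vertex $v$ is at least three steps from $u$, and $z'$ is adjacent to neither $u$ nor $v$. The class sizes permit this. Comparing the above equation before and after exchanging $z$ and $z'$ gives $g(z)=g(z')$.

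Denote the three values by $g_B,g_S,g_T$. The *weight* of a vertex in a tour is the sum of the values of the classes of its two neighbours. Relabelling and exchanging now give the following property, for adjacent and nonadjacent vertices alike:

$$\text{in each tour of }\mathcal F\text{, all vertices of }K\text{ have the same weight.}\tag{15}$$

ii) *The case $K=B$.* Give each end of a chain the value of the class of the vertex next to the black endpoint on that chain. A chain without white vertices has two ends of value $g_B$. Chains may be reordered and reversed without changing the triple.

Take ends of values $e_1,\dots,e_4$ on four different chains. Joining them at two black vertices in two different ways, we obtain $e_1+e_3=e_2+e_4$ and $e_2+e_3=e_1+e_4$ from (15). Thus $e_1=e_2$, and all ends in any one tour have the same value.

Suppose $g$ is not constant. Since some tour of $\mathcal F$ has an edge in $E(B)$, we may assume by symmetry that $g_B=g_T\ne g_S$. Then $X\in\{0,2b\}$ on $\mathcal F$, and both values occur. Let $\Phi$ be the set of maximizers of $\lambda p+\mu q+\nu k$ over $\Pi$.

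An attainable triple of $\Phi$ with $X=0$ has $q=p+k$. By Lemma 1, lowering $q$ by one gives an attainable triple. It has $X=1$ and so lies outside $\Phi$. Hence $\mu>0$. Similarly, a triple with $X=2b$ has $p=q+k$, and lowering $p$ shows that $\lambda>0$.

By the first part of the proof of Proposition 3, all integer points of $\Phi$ now have the form $(\alpha(k),\alpha'(k),k)$. But $\alpha(k)\ge\alpha'(k)$ if $s\ge t$, and $\alpha(k)\le\alpha'(k)$ if $s\le t$. This contradicts the occurrence of both $q>p$ and $p>q$.

iii) *The case $K=S$* (the case $K=T$ is symmetric). Suppose that a nonconstant $(g_B,g_S,g_T)$ satisfies (15). We may take it to be a permutation of $(1,0,0)$ or $(1,0,-1)$. Indeed, if two different unordered pairs of classes give the same weight, an affine change of values puts it in one of these forms. Otherwise all vertices of $S$ in a tour have the same pair of neighbouring classes, and every choice of values satisfies (15).

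The total weight of $S$ is

$$\ell=2(s-p)g_S+Xg_B+Yg_T.$$

All integer points of $\Phi$ are attainable by Proposition 1, so $s$ divides $\ell$ at all of them. The gradient of $\ell$ is

$$\xi=(g_B+g_T-2g_S,\ g_T-g_B,\ g_B-g_T).$$

The absolute values of any two of its entries sum to at most 4.

By Proposition 3, $\Phi$ is defined by one of (6)–(13) or a mirror image. Written in $\ge$ form, this inequality has a gradient $\zeta$ which is a positive unit vector or one of

$$(i,-1,1),\ (i,-1,0),\ (-1,0,i),\ (-1,i,1),\ (-1,i,0),\ (0,-1,i),\qquad1\le i\le Q-1.\tag{16}$$

A lattice polygon contains a unimodular triangle. The differences of integer points of $\Phi$ therefore generate all integer vectors orthogonal to $\zeta$, including the cross products of $\zeta$ with the unit vectors. It follows that $s$ divides every entry of $\xi\times\zeta$. These entries have absolute value at most $4(Q-1)<s$, so they vanish. Hence $\ell$ is constant on $\Phi$.

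The common weight in (15) is thus the same for all tours of $\mathcal F$. Since all three classes occur among the neighbours of $S$, this weight is 1 for the values $(1,0,0)$, and 0 for the values $(1,0,-1)$. This leaves six possible planes for $\Phi$. Evaluating at $(p_0,q_0,k_0)$, where $X+Y=2p_0<s$ and $X>Y$, determines the side containing $\Pi$. The inequality defining $\Phi$ must be one of

$$X\le s,\quad Y\le s,\quad2p\le s,\quad2p+X\le2s,\quad2p+Y\le2s,\quad X\ge Y.$$

Now $\zeta$ has a positive entry and at most one negative entry, which excludes the first five. The last is $k-q\ge0$. The only inequality of our system with this gradient is (12′) with $j=1$. It reads $k-q\ge\lceil t/h\rceil-t$, and its right-hand side is negative. This is a contradiction.

iv) *Conclusion.* For $u,v$ in the same class, $a_{uz}-a_{vz}$ does not depend on $z$. These differences are additive, so they equal $\pi_u-\pi_v$ for some $\pi\in\mathbb R^V$. The coefficients $a_{uv}-\pi_u-\pi_v$, for arbitrary edges $(u,v)$, then depend only on the classes.

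Modulo (1), the function $\sum_ea_ex_e$ is therefore an affine function of $(p,q,k)$, constant on $\Phi$. So all equations satisfied by $\mathcal F$ follow from the $n$ independent equations (1) and the equation of $\Phi$. The latter does not hold throughout $P$. Hence $\dim P=|E|-n$, and $\mathcal F$ spans a facet.

Conversely, a single-set facet of $P$ is the inverse image of a proper face of $\Pi$. By maximality, this face is a facet of $\Pi$. It cannot be trivial. Otherwise at least two variables would vanish on the facet of $P$, and two equations $x_e=0$ are independent modulo (1). □

## 2. The approximation algorithm

We now bound the strength of (7) when it is imposed for all sets. In this section $Q\ge2$, and the lengths are nonnegative and satisfy the triangle inequality. Let $z_{LP}$ be the minimum of $\sum_ec_ex_e$ subject to $x\ge0$, (1), (2) and

$$(Q-2)x(\delta_W(S))+Qx(\delta_B(S))\ge2|S|\qquad(S\subseteq W).\tag{17}$$

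The validity argument in Proposition 1 also covers $Q=2$ and $S=W$.

The algorithm combines tour partitioning (Haimovich and Rinnooy Kan 1985) with matching (Charikar, Khuller and Raghavachari 2001). The closest method is that of He and Zhang (2026), who average over residues modulo the capacity and double a matching to obtain the ratio $13/4$ for the $k$-delivery TSP. In that problem supply equals demand, and items at one location may be collected on several visits. Here each black vertex is visited once, capacity may be unused, and the bound is relative to $z_{LP}$.

**Step 1 (Reference cycle).** Compute a Hamiltonian cycle $C$ by the algorithm of Christofides (1976). If $Q\ge w$, return $C$.

**Step 2 (Assignment).** Assign each white vertex to a black *owner*, with at most $Q$ white vertices per owner, so as to minimize the total distance $A$ to the owners.

**Step 3 (Tokens).** Regard each white vertex as a token. At each black vertex, place dummy tokens owned by that vertex until it owns exactly $Q$ tokens. List the tokens cyclically as $\tau_1,\dots,\tau_{Qb}$ in the order of $C$. Call $(\tau_i,\tau_{i+1})$ *link* $i$.

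**Step 4 (Matching).** For each $\theta\in\{0,\dots,Q-1\}$, find a minimum cost perfect matching between $B$ and the links $i\equiv\theta\pmod Q$, with costs

$$\Delta(v,i)=c(v,\tau_i)+c(v,\tau_{i+1})-c(\tau_i,\tau_{i+1}).$$

Insert each black vertex in its matched link and delete the dummy tokens. Return the shortest of the $Q$ resulting cycles.

**Proposition 5.** For metric lengths and $Q\ge2$, the algorithm finds in polynomial time a tour of length at most $\rho_Qz_{LP}$, where

$$\rho_Q=\frac52+\frac{3\lfloor(Q-1)^2/4\rfloor}{Q^2}<\frac{13}4.$$

**Proof.** Wolsey (1980) proved that $c(C)$ is at most $3/2$ times the minimum of $\sum_ec_ex_e$ subject to $x\ge0$, (1) and (2). Thus $c(C)\le\frac32z_{LP}$, and we may assume $Q<w$. The running time is then polynomial. Each cycle of Step 4 is feasible, since exactly $Q$ tokens lie between consecutive black vertices before the deletion.

We first show that $A\le\frac Q2z_{LP}$. Let $x$ be an optimal solution of the linear program. Give capacity $(Q-2)x_e/2$ to each edge of $E(W)$ and $Qx_e/2$ to each edge of $\delta(W)$. By (17) and the max-flow min-cut theorem, all white vertices can simultaneously send one unit each to $B$. This flow interpretation of multistars goes back to Gouveia (1995). By (1), each black vertex receives at most $Q$ units. Decomposing the flow into paths gives a fractional assignment of cost at most $\frac Q2z_{LP}$. The integrality of the transportation problem gives the claim.

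Now fix $\theta$. The *cell* of a link $i\equiv\theta$ consists of the $\lfloor Q/2\rfloor$ tokens ending with $\tau_i$ and the $\lceil Q/2\rceil$ tokens starting with $\tau_{i+1}$. The cells partition the tokens. For each token, join its owner to the link of its cell. This gives a $Q$-regular bipartite multigraph, which splits into $Q$ perfect matchings. The matching of Step 4 therefore costs at most $1/Q$ times the total cost of this multigraph.

If a token $\tau$ has owner $v$ and lies in the cell of link $i$, then

$$\Delta(v,i)\le2\min\{c(v,\tau_i),c(v,\tau_{i+1})\}\le2c(v,\tau)+2\ell_\theta(\tau),$$

where $\ell_\theta(\tau)$ is the length of the part of the list from $\tau$ to the end of link $i$ on its side of the cell. Over all $Q$ values of $\theta$, each link belongs to exactly

$$N=\binom{\lfloor Q/2\rfloor}2+\binom{\lceil Q/2\rceil}2=\left\lfloor\frac{(Q-1)^2}4\right\rfloor$$

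of these parts. The links have total length at most $c(C)$. Hence the average length of the $Q$ tours is at most

$$c(C)+\frac{2A}Q+\frac{2N}{Q^2}c(C)\le\left(\frac52+\frac{3N}{Q^2}\right)z_{LP}.\qquad\square$$

In particular $\rho_2=5/2$, $\rho_3=17/6$ and $\rho_4=23/8$. For every $Q\ge2$ we have $\rho_Q<4-3/(2Q)$.

## 3. Comparisons with the GLS constraints

By (4), constraints (G4), (G8) and (G9) are (6), (7) and (9). Constraint (G15) is (7′), that is, (G8) written for $W\setminus S$. Constraint (G16) is obtained from (10′) by adding $j(b-k)\ge0$, where $j$ and $\kappa$ are the parameters of (10). Thus (10′) strengthens (G16).

Up to positive factors, the slacks of the remaining constraints are:

- for (G10), $2(s-p)+X$ or $2(t-q)+Z$;
- for (G11), $s-p$ or $(b-k)+(t-q)+Z$;
- for (G13), $2(b-k)+Z$ or $(b-k)+(s-p+q-\kappa)$, whose last term is nonnegative by (10′) and $p\le s$;
- for (G14), $(b-k)+(q-q_0)$.

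Equality in any of (G10), (G11), (G13), (G14) or (G16) forces equality in a trivial inequality. Under the hypotheses of Proposition 4, none of these five constraints defines a facet of $P$.

The planar facet statement of GLS also needs a qualification. If $s=t$, then $Y\le w-k_0<2s$, so (G10) is never tight. Their list is moreover incomplete in the plane. For $Q=4$, $b=2$, $s=5$ and $t=3$, the point $(X,Y)=(4,6)$, with $x(E(B))=0$, satisfies all their cardinality constraints for $S$. It violates (8).

Table 1 gives three affinely independent attainable triples at which each of (8) and (10)–(13) is tight. Attainability is checked with Proposition 1. By Proposition 4, all five inequalities define facets of $P$.

**Table 1** Facets of $P$ for $Q=6$ and $b=21$ ($k_0=18$ in each row)

| Constraint | $(s,t)$ | Inequality | Tight triples $(p,q,k)$ |
|---|---|---|---|
| (8) | (61, 42) | $p\le3k$ | (54,36,18), (54,37,18), (57,38,19) |
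| (10) | (75, 30) | $4p-q\ge38$ | (16,26,21), (17,30,20), (17,30,21) |
| (11) | (75, 30) | $2p-q+k\ge24$ | (17,28,18), (17,29,19), (18,30,18) |
| (12) | (61, 42) | $p-k\le40$ | (60,40,20), (60,41,20), (61,40,21) |
| (13) | (62, 41) | $p-2k\le20$ | (60,40,20), (60,41,20), (62,41,21) |

These facets are not implied by (1) and the GLS cardinality constraints, even when the latter are imposed for all sets. For the sets $S$ and $T$, it suffices to compare their gradients with those of (6), (7), (9) and the mirror images. Suppose one of them were single-set for a set other than $S$ and $T$. It would be invariant under the permutations preserving either partition, and these generate all permutations of $W$. Averaging its inequality over these permutations would show that $k$ is constant on it, contrary to Table 1.

Constraint (11) has a known relative. On the face $k=k_0$, every nonempty chain has at least $w-Q(k_0-1)$ white vertices. There, (11) is closely related to the reverse multistar inequalities of Gouveia, Riera-Ledesma and Salazar-González (2013) for routes with a minimum number of customers.

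## 4. Conclusions

For the undirected BWTSP with $L=\infty$ and $Q\ge3$, every valid single-set inequality follows from the degree equations and 23 explicit inequalities. When both white classes have at least $4Q$ vertices and $b>\lceil w/Q\rceil$, the single-set facets of $P$ are exactly those given by the nontrivial facets of this system. For metric lengths and $Q\ge2$, the relaxation (1), (2), (17) has integrality gap at most $\rho_Q<13/4$. We do not claim that the threshold $4Q$ or the ratio $\rho_Q$ is best possible, and we have not tested the new constraints computationally.

## Appendix: An exact separation procedure for constraints (10) and (11)

The parameters $j$ and $\kappa$ of (10) and (11) do not depend on $S$. The minimum cut approach used by GLS for (G8) therefore extends to both families. Let $Q\ge3$, and let $x\ge0$ satisfy (1) and $k\ge k_0$. Define

$$F_j(S)=\frac{j-1}2x(\delta_W(S))+\frac{j+1}2x(\delta_B(S))-|S|.$$

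By (4), constraint (10) is $F_j(S)\ge j\kappa-w+k$, and constraint (11) is $F_j(S)\ge j\kappa-w+k_0$, each with its own $j$ and $\kappa$.

**Step 1:** Join a source to each white vertex by an edge of capacity 1. Give capacity $(j-1)x_e/2$ to each edge of $E(W)$ and $(j+1)x_e/2$ to each edge of $\delta(W)$. Merge $B$ into a sink.

**Step 2:** Find a minimum cut, and test the constraint for the set $S$ of white vertices on the source side.

The cut associated with $S$ has capacity $w+F_j(S)$, so Step 2 minimizes the slack over all $S\subseteq W$. The set $S=\emptyset$ gives no violation, because $j\kappa\le\max\{0,d\}$, with $d=w-b$ or $d=w-k_0$, and $k\le\min\{b,w\}$. The set $S=W$ gives none, because $\kappa\le k_0\le k$. One minimum cut computation per family thus finds a most violated constraint whenever one exists. □
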